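\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Img}{\mathit{Image}}
\newcommand{\Fil}{\mathit{Filter}}

\title{A Short Proof of the Communication Bounds\\ for Convolutional Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demmel and Dinh determined, up to a constant factor, how many words must move
between main memory and a cache when a convolutional layer is evaluated
directly, with its operations in any order. Their lower bound rests on discrete
H\"older--Brascamp--Lieb inequalities, and for general strides they checked its
attainability by computer over 200 regions of parameter space. We give short,
self-contained proofs of both results under the same assumptions: in each
direction, the filter is at least as large as the stride and no larger than the
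image. The lower bound follows from counting the operations of each output
channel in two ways. It is attained by ordinary blocked matrix multiplication,
applied to matrices whose entries are small blocks of the arrays.
\end{abstract}

\section{Introduction}

Moving a word between memory and cache usually costs far more than doing
arithmetic on it. It is therefore natural to ask how little data movement
suffices for a convolutional layer of a neural net (CNN), which is the loop nest
\begin{align}
 &\text{for }\{b,c,k,w,h,r,s\}=0:\{B,C,K,W,H,R,S\}-1\nonumber\\
 &\qquad \Out(k,h,w,b)\mathrel{+}=
   \Img(r+\sigma_w w,\,s+\sigma_h h,\,c,\,b)\times\Fil(k,r,s,c).\label{eq:cnn}
\end{align}
Demmel and Dinh \cite{DD18} answered this for one processor with a cache of $M$
words, assuming $\sigma_w\le R\le\sigma_wW$ and $\sigma_h\le S\le\sigma_hH$.
Over all orders of execution, the least number of words moved is within a
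constant factor of
\begin{equation}\label{eq:L}
\begin{split}
L=\max\bigl(&BKWH,\ \sigma_w\sigma_hBCWH,\ CKRS,\\
  &BCKWHRS/M,\ BCKWH(RS\sigma_w\sigma_h/M)^{1/2}\bigr).
\end{split}
\end{equation}
This paper reproves their result, in the same model and under the same
assumptions, using no outside theorem.

Our first contribution is a proof that every execution moves at least
$L/\sqrt8$ words (Theorem~\ref{thm:LB}). In \cite{DD18} the fourth term of $L$
comes from the H\"older--Brascamp--Lieb (HBL) inequalities \cite{CDK13}, after an
analysis of a lattice of subgroups of $\mathbb Z^7$ and a linear program. The
fifth needs a lift to nine indices, a second HBL inequality on each slice of the
filter, and Lagrange multipliers. Chen et al.\ \cite{CDD22} follow the same route
to sharper constants. We slice by output channel instead. Each slice can then be
counted directly, and one lemma gives both terms.

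Our second contribution is a single tiling that moves $O(L)$ words
(Theorem~\ref{thm:UB}). In \cite{DD18} this is proved by hand for unit strides,
in fourteen cases. For general strides it is checked by computer on the 200
regions of a parametric linear program. We cut the arrays into blocks so that
\eqref{eq:cnn} becomes a matrix product, and the cost of that product has one
formula for all shapes. We know of no earlier proof by hand that covers all
these parameters.

Several ingredients are borrowed. Cutting an execution into rounds is due to
Hong and Kung \cite{HK81}. Our counting lemma adapts the usual slicing proof of
the Loomis--Whitney inequality \cite{LW49}. The idea that the fifth term is
governed by the number of windows containing one pixel appears in Chen, Han and
Wang \cite{CHW20}, who unfold the image into a matrix and argue about rectangular
blocks of work. It also appears in Zhang, Xiao and Tan \cite{ZXT21}, within a
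pebbling theory for composite computations. Bounds for convolutions have also
been derived automatically \cite{OIT21}.

On the algorithmic side, keeping an output tile in cache while the inputs stream
past is the schedule of \cite{CHW20} and of Li et al.\ \cite{LXS21}. For small
filters our tiles have the same proportions as theirs. Those analyses do not
tile the filter, and they treat the border of an image tile approximately.
Splitting filter indices by their residues modulo the stride is taken from
\cite{DD18}, whose large-filter case also gives output and filter blocks the same
shape. Regarding a layer as a matrix product over small image tiles is familiar
from fast convolution algorithms \cite{LG16}. What we add is a choice of blocks
for which one cost estimate covers every regime.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:mm} recalls the
facts about matrix multiplication that guide the proofs.
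Sections~\ref{sec:LB} and~\ref{sec:UB} prove the lower and upper bounds.
Section~\ref{sec:pool} treats pooling.

\section{CNN Model}\label{sec:model}

In \eqref{eq:cnn} there are $B$ images, $C$ input channels and $K$ output
channels. Each output is $W\times H$, each filter is $R\times S$, and the strides
are $\sigma_w$ and $\sigma_h$. All of these are positive integers. As in
\cite{DD18}, we assume
\begin{equation}\label{eq:assume}
\sigma_w\le R\le\sigma_wW,\qquad \sigma_h\le S\le\sigma_hH .
\end{equation}
An \emph{iteration} is a tuple $(b,c,k,w,h,r,s)$ in the range of the loops. It
\emph{uses} one entry of each of the three arrays. Write
\[
F=BCKWHRS,\qquad Q=\frac{RS}{\sigma_w\sigma_h},\qquad
q=\Bigl\lceil\frac R{\sigma_w}\Bigr\rceil\Bigl\lceil\frac S{\sigma_h}\Bigr\rceil\le4Q .
\]
Thus $F$ is the number of iterations, and \eqref{eq:L} reads
\begin{equation}\label{eq:L2}
L=\max\Bigl(BKWH,\ \frac F{KQ},\ CKRS,\ \frac FM,\ \frac F{\sqrt{QM}}\Bigr).
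\end{equation}

The machine has an unbounded main memory and a cache of $M\ge3$ words. The
operands and result of an arithmetic operation must be in cache. The cache is
empty at the start, and the output must be in main memory at the end. An
\emph{execution} forms each of the $F$ products once and sums them into the
proper entries of $\Out$, in any order and with any grouping. Its cost $X$ is
the number of words it loads or stores.

\section{Review of Matrix Multiplication}\label{sec:mm}

This section is motivation only. Classical multiplication of an
$\ell_1\times\ell_3$ matrix by an $\ell_3\times\ell_2$ matrix must move
$\Omega(\ell_1\ell_2\ell_3/\sqrt M)$ words \cite{HK81,ITT04}, as well as the
matrices themselves. The proof cuts the execution into rounds that use $O(M)$
entries each, and bounds the work in one round.

A matching algorithm holds an $m\times m$ tile of the output in cache, with $m$
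of order $\sqrt M$. For each value of the inner index it loads the $m$ relevant
entries of each input. Its cost is at most
\[
2\ell_1\ell_2+\lceil\ell_2/m\rceil\,\ell_1\ell_3+\lceil\ell_1/m\rceil\,\ell_2\ell_3 .
\]
Since $\lceil x\rceil\le1+x$, this is at most a constant times the sizes of the
matrices, plus $2\ell_1\ell_2\ell_3/m$. Small dimensions are absorbed by the
ceilings and need no separate treatment. The same will be true for CNNs.

\section{Communication Lower Bounds}\label{sec:LB}

We begin with the division into rounds, in a form that has no additive error
term.

\begin{lemma}\label{lem:rounds}
An execution of cost $X$ uses at most $X$ distinct array entries. Its iterations
can be partitioned into sets, the $j$th using $n_j$ entries, so that
$n_j\le2M$ for all $j$ and $\sum_jn_j\le2X$.
\end{lemma}

\begin{proof}
Call an entry \emph{resident} while the cache holds its value or, for an entry of
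$\Out$, a partial sum of it; a single product counts as a partial sum. An
\emph{arrival} occurs whenever an entry becomes resident. It is caused either by
a load or by a multiplication that starts a partial sum. In the second case, a
partial sum of that entry must be stored while the entry is still resident, or
the product would be lost. So each arrival has its own load or store, and there
are at most $X$ arrivals. Every entry used must arrive, which proves the first
claim.

End a round after every $M$th arrival, and put each iteration in the round
containing its multiplication. Let round $j$ have $t_j\le M$ arrivals, and set
$t_0=0$. When round $j$ starts, at most $t_{j-1}$ entries are resident: none if
$j=1$, and at most $M=t_{j-1}$ otherwise. Any other entry used in the round
arrives during it. Hence $n_j\le t_{j-1}+t_j$, which gives both bounds.
\end{proof}

\subsection{Communication Lower Bounds for CNNs}

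\begin{theorem}[{\cite[Theorem 1]{DD18}}, with an explicit constant]\label{thm:LB}
If $\sigma_w\le R$ and $\sigma_h\le S$, then every execution of \eqref{eq:cnn}
with a cache of size $M$ has cost
\[
X\ \ge\ \max\Bigl(BKWH,\ \sigma_w\sigma_hBCWH,\ CKRS,\ \frac FM,\
\frac F{\sqrt{2qM}}\Bigr)\ \ge\ \frac L{\sqrt8}.
\]
\end{theorem}

The second inequality follows from $q\le4Q$. The first three terms follow from
the first claim of Lemma~\ref{lem:rounds}. Indeed, all of $\Out$ and $\Fil$ is
used, and the iterations with $r<\sigma_w$ and $s<\sigma_h$ already use
$\sigma_w\sigma_hBCWH$ entries of $\Img$.

\subsection{Proof of the lower bounds $F/M$ and $F/\sqrt{2qM}$}

\begin{lemma}\label{lem:count}
If a set $V$ of iterations uses $n$ array entries in all, then
\[
|V|\le\frac n2\,\min\Bigl(\frac n2,\ \sqrt{qn}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $V_k$ consist of the iterations in $V$ with output channel $k$. Suppose they
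use $o_k$ entries of $\Out$ and $f_k$ entries of $\Fil$. Each such entry has $k$
among its subscripts, so $\sum_k(o_k+f_k)\le n$. We count $V_k$ in two ways.

First, an iteration is determined by its entries of $\Out$ and $\Fil$, whose
subscripts include all seven indices. Therefore
\begin{equation}\label{eq:first}
\sqrt{|V_k|}\le\sqrt{o_kf_k}\le\frac{o_k+f_k}2 .
\end{equation}

Second, an entry $\Img(x,y,c,b)$ is used by at most $q$ iterations of $V_k$. The
conditions $r\equiv x\pmod{\sigma_w}$ and $s\equiv y\pmod{\sigma_h}$ leave at
most $q$ pairs $(r,s)$, and each pair determines $(w,h)$. So $|V_k|\le qn$.
Together with \eqref{eq:first}, this gives
\begin{equation}\label{eq:second}
\sqrt{|V_k|}\le\min\bigl(n/2,\ \sqrt{qn}\bigr).
\end{equation}
Multiply \eqref{eq:first} by \eqref{eq:second} and sum over $k$.
\end{proof}

Applying Lemma~\ref{lem:count} to each set from Lemma~\ref{lem:rounds} yields
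\[
F\le\sum_j\frac{n_j}2\,\min\bigl(M,\sqrt{2qM}\bigr)
 \le X\min\bigl(M,\sqrt{2qM}\bigr).
\]
This completes the proof of Theorem~\ref{thm:LB}.\qed

\section{Communication Optimal Algorithms}\label{sec:UB}

\begin{theorem}[attainability, {\cite[Section 5]{DD18}}]\label{thm:UB}
If \eqref{eq:assume} holds and $M\ge3$, then some execution of \eqref{eq:cnn}
has cost $X\le2000L$.
\end{theorem}

We make no effort to reduce the constant. If $M\le5$, the untiled loops, with
three loads and one store per iteration, cost $4F\le20L$. From now on let
$M\ge6$.

\subsection{Determining the tiling}

Among the pairs of positive integers $(\rho,\tau)$ with
\[
\rho\le R/\sigma_w,\qquad\tau\le S/\sigma_h,\qquad6\rho\tau\le M,
\]
choose one whose product $p=\rho\tau$ is largest. The pair $(1,1)$ qualifies, so
there is one. Put $m=\lfloor\sqrt{M/(6p)}\rfloor\ge1$. Below, to cut a range into
intervals of a given length means that only the last interval may be shorter. We
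often use $\lceil x\rceil\le2x$ for $x\ge1$.

\emph{Patches.} Cut the range of $w$ into intervals of length $\rho$, and the
range of $h$ into intervals of length $\tau$. A \emph{patch} $P$ consists of one
value of $b$ and one interval of each kind. By \eqref{eq:assume} we have
$\rho\le W$ and $\tau\le H$, so the number of patches is
\[
N_P\le B\cdot\frac{2W}\rho\cdot\frac{2H}\tau=\frac{4BWH}p .
\]

\emph{Stencils.} Cut the range of $r$ into intervals of length
$\sigma_w\rho\le R$, and split each interval into its residue classes modulo
$\sigma_w$. This gives at most $2R/\rho$ arithmetic progressions, each with
difference $\sigma_w$ and at most $\rho$ terms. Treat $s$ in the same way, using
$\sigma_h$ and $\tau$. A \emph{stencil} $T$ consists of one value of $c$ and one
progression of each kind. The number of stencils is
\[
N_T\le C\cdot\frac{2R}\rho\cdot\frac{2S}\tau=\frac{4CRS}p .
\]

Every iteration belongs to exactly one triple $(k,P,T)$. The iterations of that
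triple use a block $\Out[k,P]$ and a block $\Fil[k,T]$, each of at most $p$
words. They also use a block $\Img[T,P]$ that does not depend on $k$. Within the
triple, $r=r_0+\sigma_wi$ and $w=w_0+j$ with $0\le i,j<\rho$. So the subscript
\[
r+\sigma_ww=r_0+\sigma_ww_0+\sigma_w(i+j)
\]
takes fewer than $2\rho$ values. Likewise $s+\sigma_hh$ takes fewer than $2\tau$
values, and $\Img[T,P]$ has fewer than $4p$ words.

Writing $*$ for the iterations of one triple, \eqref{eq:cnn} has become the
matrix product
\[
\Out[k,P]\mathrel{+}=\sum_T\Fil[k,T]*\Img[T,P].
\]
We evaluate it as in Section~\ref{sec:mm}. Divide the output channels into
$\lceil K/m\rceil$ groups and the patches into $\lceil N_P/m\rceil$ groups, each
group having at most $m$ members.
\begin{tabbing}
\qquad\=\qquad\=\qquad\=\kill
\>for each group $\mathcal K$ of channels and each group $\mathcal P$ of patches\\
\>\>load $\Out[k,P]$ for all $k\in\mathcal K$, $P\in\mathcal P$\\
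\>\>for each stencil $T$\\
\>\>\>load $\Fil[k,T]$ for $k\in\mathcal K$, and $\Img[T,P]$ for $P\in\mathcal P$\\
\>\>\>perform all triples $(k,P,T)$ with $k\in\mathcal K$, $P\in\mathcal P$\\
\>\>\>discard the blocks of $\Fil$ and $\Img$\\
\>\>store and discard the blocks of $\Out$
\end{tabbing}
The blocks in cache take up fewer than $m^2p+mp+4mp\le6m^2p\le M$ words. So they
fit, with a word to spare for the current product.

\subsection{Verifying optimality of the tiling}

The algorithm loads and stores $\Out$ once. It loads $\Fil$ once for each group
of patches, and it loads every block $\Img[T,P]$ once for each group of channels.
Hence
\begin{align}
X&\le2BKWH+\Bigl(1+\frac{N_P}m\Bigr)CKRS+\Bigl(1+\frac Km\Bigr)4pN_PN_T\nonumber\\
 &\le2BKWH+CKRS+\frac{64F}{Kp}+\frac{68F}{pm}.\label{eq:cost}
\end{align}

It remains to see that $p$ and $pm$ are large. Suppose $12p\le M$. Then doubling
$\rho$ or $\tau$ preserves the constraint $6\rho\tau\le M$. Maximality therefore
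forces $2\rho>R/\sigma_w$ and $2\tau>S/\sigma_h$, so that $4p>Q$. In any event,
\begin{equation}\label{eq:p}
p\ge\min(Q/4,\ M/12).
\end{equation}
Also $m\ge\frac12\sqrt{M/(6p)}$, so
\[
(pm)^2\ge pM/24\ge\min(QM/96,\ M^2/288).
\]
Comparing with \eqref{eq:L2} gives $F/(Kp)\le12L$ and $F/(pm)\le17L$. Now
\eqref{eq:cost} yields $X\le(3+64\cdot12+68\cdot17)L<2000L$, which proves
Theorem~\ref{thm:UB}.\qed

\subsection{Observations}

Neither of the following remarks is needed for the two theorems.

\emph{The tiles can be rectangular.} The patches in a group need not be
adjacent, but they can be chosen so. The patches form a grid of size
$B\times\lceil W/\rho\rceil\times\lceil H/\tau\rceil$. Take a box
$m_1\times m_2\times m_3$ in this grid of largest volume not exceeding $m$.
Either it is the whole grid, or its volume exceeds $m/2$, because lengthening a
side by one at most doubles the volume. So at most $1+16N_P/m$ translates cover
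the grid. Using these as the groups changes only the constant $68$ in
\eqref{eq:cost}, to $128$.

With $r=\sigma_wr'+r''$ and $s=\sigma_hs'+s''$, the algorithm is then a
rectangular tiling of the nine loops used in \cite{DD18}. Its block sizes,
truncated at the loop bounds, are
\[
(b_k,b_b,b_w,b_h,b_{r'},b_{s'})=(m,\,m_1,\,m_2\rho,\,m_3\tau,\,\rho,\,\tau),
\qquad b_c=b_{r''}=b_{s''}=1 .
\]
The output tile stays in cache during the loops over $c,r',r'',s',s''$.

\emph{The count also gives the sharper constants.} Suppose $i$ of the $n$
entries in Lemma~\ref{lem:count} belong to $\Img$. The same proof gives
\[
|V|\le\sqrt{qi}\,(n-i)/2\le\sqrt q\,(n/3)^{3/2}.
\]
Any two of its three entries determine an iteration, so the two least-used arrays
give $|V|\le(n/3)^2$. If a round ends after every $t$th arrival, there are at
most $1+X/t$ rounds, each using at most $M+t$ entries. Taking $t=2M$ with the
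first estimate and $t=M$ with the second, we get
\[
X\ge\frac{2F}{\sqrt{qM}}-2M,\qquad X\ge\frac{9F}{4M}-M .
\]
When the strides divide the filter sizes we have $q=Q$, and these are the bounds
of \cite[Theorem 2.1]{CDD22} for one-word entries.

\section{Application to Pooling}\label{sec:pool}

The pooling loop of \cite{DD18} is \eqref{eq:cnn} without $\Fil$. Each iteration
is one operation, which combines its entry of $\Img$ into a partial result for
its entry of $\Out$. Under \eqref{eq:assume} and with $M\ge3$, the least cost is
within a constant factor of
\[
L_{\rm pool}=\max(BKWH,\ \sigma_w\sigma_hBCWH,\ F/M),
\]
as stated in \cite{DD18}. The arguments above give this as well.

For the lower bound, Lemma~\ref{lem:rounds} holds with that operation in place of
the multiplication, and it gives the first two terms. An iteration is determined
by its two entries, so $n$ entries support at most $n^2/4$ iterations. Hence
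$F\le\sum_jn_j^2/4\le XM$.

For the upper bound, the untiled loops again suffice if $M\le5$. Otherwise run
the algorithm of Section~\ref{sec:UB} with groups of one patch and
$m'=\lfloor M/(6p)\rfloor$ channels. The blocks take up fewer than
$m'p+4p\le M$ words, and the cost is at most
\[
2BKWH+\frac{64F}{Kp}+\frac{64F}{pm'} .
\]
By \eqref{eq:p} and $pm'\ge M/12$, this is $O(L_{\rm pool})$.

\section{Conclusions and Future Work}

Under \eqref{eq:assume}, the communication cost of a direct convolution is
explained by two facts. Within one output channel, an image entry is used at
most $q$ times. After blocking, the computation is a matrix product whose entries
occupy about $\min(Q,M)$ words. Two questions remain outside this paper.

\textbf{Constants:} Theorems~\ref{thm:LB} and~\ref{thm:UB} are far apart
numerically. Much of the gap comes from rounding, and from loading the border of
every patch separately. We have not determined the best constant in each regime.

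\textbf{Other models:} We treat one processor, one cache and the products in
\eqref{eq:cnn}. The bounds do not apply to FFT or Winograd methods, which perform
different arithmetic. Lemma~\ref{lem:count} holds for any set of iterations, so
it may also shorten the proofs of the parallel bounds in \cite{CDD22}.

\end{document}
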